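\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bolde}{\mathbf{e}}
\newcommand{\boldnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{A Short Proof of the Entropy Bound for\\
Gram-Schmidt Feature Extraction and Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yaghooti, Raviv, and Sinopoli showed that their Gram-Schmidt Functional
Reduction algorithm, run with threshold~$\epsilon$ on discrete
$d$-dimensional data~$X$, extracts features~$Z$ with
$H(X|Z)\le dO(\epsilon)$. We give a short, self-contained proof. The
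stopping rule says that each original coordinate is close in mean square to
a function of~$Z$. Hence few guesses are needed to find that coordinate,
and its conditional entropy is small. If $m$ features are extracted and the
letters of the alphabet are at least~$\delta$ apart, the resulting bound is
$4(d-m)\epsilon/\delta$. The constant is independent of the distribution,
the function family, and the size of the alphabet, which may be infinite.
The same proof covers the corresponding feature selection algorithm.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{eature} extraction replaces a data vector
$X=(X_1,\ldots,X_d)^\intercal$ by a shorter vector~$Z$. For discrete data,
the information lost in this replacement is the conditional
entropy~$H(X|Z)$. The \textit{Gram-Schmidt Functional Reduction} (GFR)
algorithm of Yaghooti, Raviv, and Sinopoli~\cite{YRS} builds~$Z$ one linear
feature at a time. At each step it approximates~$X$ by possibly nonlinear
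functions of the features found so far, and adds the direction in which the
approximation is worst. It stops when no direction has mean-square error
above~$\epsilon^2$. Their main guarantee~\cite[Thm.~1]{YRS} is that
$H(X|Z)\le dO(\epsilon)$ for data over a finite alphabet.

The proof in~\cite{YRS}, which is the only one we know of, works in a
rotated coordinate system. That system is obtained by running the algorithm
beyond its stopping time, and most of the work goes into controlling the
additional steps.

We work instead with the \textit{original} coordinates, at the moment the
algorithm stops. The stopping rule already bounds their prediction errors,
so no additional steps have to be analyzed. Moreover, they take values in
the given alphabet, whose letters are a fixed distance apart. A small
prediction error therefore leaves little doubt about the letter.

\subsection{Our contributions}
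\begin{itemize}
\item We prove \cite[Thm.~1]{YRS} from the stopping rule and one elementary
lemma, which is proved in full (Section~\ref{section:GFR}).
\item The proof keeps the factor $d-m$ that appears in the original
argument, and its constant depends only on the spacing of the alphabet.
\item The guarantee for feature selection~\cite[Thm.~4]{YRS}, originally
proved in a separate appendix, follows from the same proof
(Section~\ref{section:GFS}).
\end{itemize}
The redundancy elimination results of~\cite{YRS} concern two other
algorithms and are not treated here.

\section{Notations and Preliminaries}
\subsection{Notations}
We write $[d]=\{1,\ldots,d\}$, and $\bolde_1,\ldots,\bolde_d$ for the
standard basis of~$\bR^d$. An alphabet $\cX\subseteq\bR$ is
\textit{$\delta$-separated}, where $\delta>0$, if distinct letters differ by
at least~$\delta$. Every finite alphabet is $\delta$-separated for
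some~$\delta$, so this includes the setting of~\cite{YRS}. (Theorem~1 there
says ``discrete''; finiteness is required in the preceding paragraph and
used in the proof. See also Remark~\ref{remark:nogap}.)

Entropy is measured in nats. Besides subadditivity and monotonicity of
entropy, we use only Gibbs' inequality~\cite[Thm.~2.6.3]{CT}: if $K$ takes
values in a countable set and $q$ is a probability mass function on that
set, then $H(K)\le\bE[\ln(1/q(K))]$.

\subsection{Gram-Schmidt Orthogonalization as a Projection}
As in~\cite{YRS}, let $\cF$ be a finite family of functions of
$z_1,\ldots,z_d$ that includes each~$z_i$. Given features $Z_1,\ldots,Z_j$,
take the members of~$\cF$ that involve only $z_1,\ldots,z_j$, evaluate them
at $Z_1,\ldots,Z_j$, and let $\cV_j$ be the span of the resulting random
variables. These variables and the~$X_i$ are assumed to be square
integrable, which is automatic for a finite alphabet. We set $\cV_0=\{0\}$.
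Thus $\cV_j$ contains $Z_1,\ldots,Z_j$, and each of its elements is a
function of $Z_1,\ldots,Z_j$.

The Gram-Schmidt routine of~\cite{YRS} computes an orthonormal basis
$\hat{\cF}_j$ of~$\cV_j$ for the inner product $\bE[fg]$, and defines
\[
d_j(X)=X-\sum_{f\in\hat{\cF}_j}\bE[Xf]f,\quad
\Sigma_{j+1}=\bE[d_j(X)d_j(X)^\intercal].
\]
The sum is the orthogonal projection of~$X$ on~$\cV_j$, taken coordinate by
coordinate. By linearity, every $\boldnu\in\bR^d$ satisfies
\begin{equation}\label{equation:residual}
\boldnu^\intercal\Sigma_{j+1}\boldnu
=\bE\big[(X^\intercal\boldnu-\proj_{\cV_j}X^\intercal\boldnu)^2\big].
\end{equation}

\section{Gram-Schmidt Functional Reduction (GFR)}\label{section:GFR}
In this notation the algorithm reads as follows.

\begin{algo}[GFR~\cite{YRS}]\label{algorithm:GFR}
The input is~$\cF$ and $\epsilon>0$. For $j=1,\ldots,d$, choose a unit
vector~$\boldnu_j$ that maximizes $\boldnu^\intercal\Sigma_j\boldnu$. If the
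maximum is at most~$\epsilon^2$, stop. Otherwise extract
$Z_j=X^\intercal\boldnu_j$ and continue.
\end{algo}

\begin{theorem}\label{theorem:GFR}
Let $X$ take values in~$\cX^d$, where $\cX$ is $\delta$-separated, and let
$Z=(Z_1,\ldots,Z_m)$ be the features extracted by GFR with any~$\cF$ and any
$\epsilon>0$. Then
\[
H(X|Z)\le 4(d-m)\,\epsilon/\delta .
\]
In particular, $H(X|Z)\le dO(\epsilon)$.
\end{theorem}

The proof applies the following lemma to one coordinate at a time. The lemma
uses Massey's device of comparing a number of guesses with a geometric
random variable~\cite{Massey}.

\begin{lemma}\label{lemma:guess}
Let $Y$ take values in a $\delta$-separated alphabet, let $Z$ be discrete,
and let $\epsilon>0$. If $\bE[(Y-g(Z))^2]\le\epsilon^2$ for some real
function~$g$, then $H(Y|Z)\le4\epsilon/\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:guess}]
List the letters by increasing distance from~$g(Z)$, the smaller letter
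first in a tie, and let $K$ be the number of letters that precede~$Y$. Then
$Z$ and $K$ determine~$Y$, so $H(Y|Z)\le H(K)$.

The first $K+1$ letters lie in an interval of length $2|Y-g(Z)|$, and hence
$K\delta\le2|Y-g(Z)|$. Since $K$ is an integer,
\[
\bE[K]\le\bE[K^2]\le\mu,\qquad\text{where }\mu=4\epsilon^2/\delta^2 .
\]
Gibbs' inequality with $q(k)=\mu^k/(1+\mu)^{k+1}$, $k\ge0$, now gives
\begin{equation}\label{equation:gibbs}
H(K)\le\ln(1+\mu)+\mu\ln(1+1/\mu).
\end{equation}
Each of the two terms is at most $\sqrt{\mu}=2\epsilon/\delta$, because
$\ln(1+s^2)=\int_0^s\frac{2t}{1+t^2}\,dt\le s$ for $s\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:GFR}]
If $\boldnu_j$ is a linear combination of $\boldnu_1,\ldots,\boldnu_{j-1}$,
then $X^\intercal\boldnu_j\in\cV_{j-1}$, so
$\boldnu_j^\intercal\Sigma_j\boldnu_j=0$ by~\eqref{equation:residual} and
GFR stops. The extracted directions $\boldnu_1,\ldots,\boldnu_m$ are
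therefore linearly independent. Extend them to a basis of~$\bR^d$ by
standard basis vectors $\{\bolde_i\}_{i\in\cI}$, where $|\cI|=d-m$. Then $Z$
and $(X_i)_{i\in\cI}$ determine~$X$, so
\[
H(X|Z)\le\sum_{i\in\cI}H(X_i|Z).
\]
If $m=d$, the sum is empty. Otherwise GFR stopped at step $m+1$, and
by~\eqref{equation:residual} every $i\in[d]$ satisfies
\[
\bE\big[(X_i-\proj_{\cV_m}X_i)^2\big]
=\bolde_i^\intercal\Sigma_{m+1}\bolde_i\le\epsilon^2 .
\]
Since $\proj_{\cV_m}X_i$ is a function of~$Z$, Lemma~\ref{lemma:guess}
bounds each of the $d-m$ summands by $4\epsilon/\delta$.
\end{proof}

\section{Gram-Schmidt Functional Selection (GFS)}\label{section:GFS}
The feature selection algorithm GFS of~\cite{YRS} looks for the largest
diagonal entry of~$\Sigma_j$ in place of the largest eigenvalue.
Equivalently, it is Algorithm~\ref{algorithm:GFR} with the maximization
restricted to $\boldnu\in\{\bolde_1,\ldots,\bolde_d\}$.

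\begin{theorem}\label{theorem:GFS}
Let $X$ be as in Theorem~\ref{theorem:GFR}, and let $s_1,\ldots,s_m$ be the
indices selected by GFS with any~$\cF$ and any $\epsilon>0$. Then
$H(X|X_{s_1},\ldots,X_{s_m})\le4(d-m)\epsilon/\delta$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{theorem:GFR} applies word for word, since it uses
the final stopping inequality only for the vectors~$\bolde_i$.
\end{proof}

\section{Literature review}
A bound of the form $dO(\epsilon)$ was obtained by Heidari, Sreedharan,
Shamir, and Szpankowski~\cite[Thm.~1]{HSSS} for feature selection with
multilinear polynomials, and~\cite{YRS} adapts their argument to GFR. The
adaptation reruns the algorithm with threshold zero and completes its output
to $d$ directions (Definition~1 there). It then establishes a recursion for
the matrices~$\Sigma_j$ (Lemma~2(a)), the orthonormality of the directions
(Lemma~2(b)), and a variance bound for all the additional directions
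(Lemma~1). The chain rule, Markov's inequality, the grouping rule, and an
estimate for the binary entropy function finish the proof. The argument in
Section~\ref{section:GFR} needs no second run, no recursion, no
orthonormality of the directions, and no matrix beyond~$\Sigma_{m+1}$.

The explicit bound reached in~\cite{YRS} is
$(d-m)(2+\log|\cX|)\epsilon/\alpha_{\min}$, where $\alpha_{\min}$ is the
least nonzero magnitude taken on~$\cX^d$ by the additional features after
orthogonalization. This quantity depends on the distribution and on~$\cF$,
and it can be arbitrarily small for a fixed alphabet. For instance, if
$\cX=\{-1,0,1\}$, $d=2$, $m=0$, and $\boldnu_1=(\cos\theta,\sin\theta)$ for a
small $\theta>0$, then the point $(0,1)$ shows that
$\alpha_{\min}\le\sin\theta$. Our constant $4/\delta$ is uniform over
distributions, though we do not claim that it is the smaller one in every
instance.

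The ingredients of Lemma~\ref{lemma:guess} are classical, and we claim no
novelty for them. Massey~\cite{Massey} bounded entropy in terms of the
expected number of guesses, using the fact that the geometric distribution
maximizes entropy for a given mean. Rioul~\cite{Rioul} develops such bounds
with side information. He also relates them to Massey's bound
$\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$ for an integer variable of
variance~$\sigma^2$, which would not suffice here because it stays positive
as $\sigma\to0$. For binary variables, Ordentlich and
Shayevitz~\cite[Lemma~3 and Remark~2]{OS} bound conditional entropy by the
minimum mean-square error, and attribute the noiseless case to Wyner. For a
finite alphabet one could also round $g(Z)$ to the nearest letter and apply
the inequalities of Chebyshev and Fano~\cite{CT}, at the price of a
dependence on~$|\cX|$. What this note adds is the observation that such a
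scalar bound, applied to the original coordinates, proves the theorems
of~\cite{YRS} directly.

\section{Discussion and Future Work}
Let $\varphi(\mu)$ denote the right side of~\eqref{equation:gibbs}. Omitting
the last line of the proof of Lemma~\ref{lemma:guess} gives, for both
algorithms,
\begin{equation}\label{equation:sharper}
H(X|Z)\le(d-m)\,\varphi(4\epsilon^2/\delta^2).
\end{equation}
Since $\varphi(\mu)\sim\mu\ln(1/\mu)$ as $\mu\to0$, this is
$dO(\epsilon^2\ln(1/\epsilon))$ for fixed~$\delta$. No better order holds
uniformly over distributions, as the next example shows.

\begin{example}\label{example:tight}
Let $p=\epsilon^2/\delta^2<1$. Let the $X_i$ be independent, each equal
to~$\delta$ with probability~$p/2$, to~$-\delta$ with probability~$p/2$, and
to~$0$ otherwise. Then $\Sigma_1=\epsilon^2I$, so both algorithms stop with
$m=0$, and $H(X|Z)=H(X)\ge dp\ln(1/p)$. As $p\to0$, this
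matches~\eqref{equation:sharper} within a factor $4+o(1)$.
\end{example}

\begin{remark}\label{remark:nogap}
Separation cannot be dropped from a bound that is uniform over
distributions. Take $\cX=\{\pm1/n:n\ge1\}$, let $X$ be uniform on
$\{\pm1/n\}^d$, and let $\epsilon=1/n$. Then $m=0$ and $H(X|Z)=d\ln2$ for
every~$n$.

If instead the distribution, $\cF$, and the tie-breaking rule are fixed as
$\epsilon\to0$, then $H(X|Z)\le dO(\epsilon)$ holds over every countable
alphabet. Indeed, the run with threshold zero ends either with $d$
independent directions or with zero prediction error in every coordinate,
so its features determine~$X$ almost surely. That run accepts finitely many
positive maxima. Once $\epsilon^2$ is below all of them, the run with
threshold~$\epsilon$ is the same, and $H(X|Z)=0$.
\end{remark}

We have not tried to close the factor of four in
Example~\ref{example:tight}. Also, like~\cite{YRS}, we take all expectations
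to be exact. Lemma~\ref{lemma:guess} holds for any predictor~$g$, including
one fitted to data, so it may be a convenient starting point for a
finite-sample guarantee.

\end{document}
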